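# A Single Z-eigenvalue of High Order Determines Almost Every Graph and Uniform Hypergraph

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Li, Qi and Yu studied the tensor of the form $\sum(x_i-x_j)^m$, summed over adjacent pairs of vertices, and proposed extracting further combinatorial information from its Z-eigenvalues. We let the even order $m$ vary independently of the edge size. For all but at most $2^{O(n^4)}$ orders, we prove that two graphs with at most $n$ vertices share a nonzero Z-eigenvalue if and only if they have a common equitable quotient. At these orders, almost every $n$-vertex graph is determined, among all graphs with at most $n$ vertices, by any one of its nonzero Z-eigenvalues. Both results extend to $k$-uniform hypergraphs, with a Laplacian tensor of Hu–Qi type and at most $2^{O(n^{2k})}$ exceptional orders. We bound the number of exceptional orders, but not their size. For a 4-uniform hypergraph at order four, we give a checkable condition modulo 3 under which each nonzero Z-eigenvalue has algebraic degree $(3^{n-1}-1)/2$. Under this condition, one such eigenvalue determines the 2-section among graphs with at most $n$ vertices whose Laplacian matrix is not nilpotent modulo 3.

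KEY WORDS: Symmetric Tensor; Z-eigenvalue; Characteristic Tensor; Spectral Determination; Equitable Partition; Ax–Schanuel Theorem

## 1. INTRODUCTION

A real symmetric tensor $\mathcal A$ of order $m$ and dimension $n$ may be identified with a form $\mathcal Ax^m$ of degree $m$ on $\mathbb R^n$. Its Z-eigenvalues, introduced by Qi [20] and Lim [18], are the critical values of this form on the unit sphere. For a graph $G$ and an even number $m$, the Laplacian tensor $\mathcal L_G$ is given by

$$\mathcal L_Gx^m=\sum_{\{i,j\}\in E(G)}(x_i-x_j)^m. \tag{1.1}$$

Li, Qi and Yu [17] used (1.1) when $G$ is the 2-section of an $m$-uniform hypergraph, in which two vertices are adjacent if some hyperedge contains both. They called $\mathcal C=-\mathcal L_G$ the characteristic tensor. They showed that its top eigenspace counts connected components, and that its second largest Z-eigenvalue $\lambda_2^Z(\mathcal C)$ bounds the bipartition width. They then proposed looking for information about cliques, the chromatic number and other parameters. Formula (1.1) makes sense at every even order, and we ask how much of $G$ one such eigenvalue retains as the order varies.

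Earlier results on spectral determination concern whole spectra. Van Dam and Haemers [8] suggested that almost every graph is determined by its spectrum, and Koval and Kwan [16] found exponentially many such graphs. Wang [21] gave an arithmetic criterion for determination by the spectra of a graph and its complement. Xiang proved that these two spectra together determine almost every graph [25], and that the spectrum of a suitably constructed graph matrix does so too [24]. For tensors, Bu, Zhou and Wei [5] and Abiad and Khramova [1] constructed cospectral hypergraphs. Chen, Sun and Bu [6] introduced the use of tensor spectra of all orders to distinguish graphs, and this has been carried out for special families in [6, 11].

In this paper we obtain three results about individual real eigenvalues.

1. **Common eigenvalues** (Theorem 4.1). For two given graphs, and outside a finite set of orders, a nonzero Z-eigenvalue is shared exactly when the graphs have a common quotient in the sense of Definition 4.1. In that case they share a nonzero Z-eigenvalue at every order. The theorem holds for arbitrary sums of powers of linear forms.

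2. **Determination by one eigenvalue** (Theorems 5.1 and 5.2). Outside a set of at most $2^{O(n^4)}$ orders depending only on $n$, almost every $n$-vertex graph shares no nonzero Z-eigenvalue with any nonisomorphic graph on at most $n$ vertices. In particular, the exact value of $\lambda_2^Z(\mathcal C)$ then determines the graph, and with it every parameter mentioned above. Since (1.1) depends only on the 2-section, for $k$-uniform hypergraphs we use a tensor modelled on that of Hu and Qi [14]. We then recover the hypergraph itself, outside at most $2^{O(n^{2k})}$ orders.

3. **Order four** (Theorem 6.1). In the original setting of 4-uniform hypergraphs, a condition on the Laplacian polynomial modulo 3 gives the exact algebraic degree of $\lambda_2^Z(\mathcal C)$. It also ensures that this number determines the 2-section among graphs with no more vertices whose Laplacian matrix is not nilpotent modulo 3.

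The first two results come from treating the order as a real variable and applying Ax's theorem [2] along a branch of eigenvectors. The dimension count is a function field version of an argument of Bays, Kirby and Wilkie [4] on generic powers. We also use o-minimality and Pfaffian bounds, which Colbrook [7] has applied to the finiteness of graph $p$-Laplacian spectra. Our quotients are related to equitable partitions and to the invariant subspaces of difference-coupled networks in [19]. The random hypergraph argument plays the role that [3] plays for vertex partitions.

Section 2 sets up the notation. Section 3 studies algebraic relations along a branch of eigenvectors, and Section 4 classifies common Z-eigenvalues. Section 5 applies the classification to graphs and hypergraphs. Section 6 treats order four and gives an example, and Section 7 lists open questions. The main external results are stated in the Appendix.

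## 2. PRELIMINARIES

We write $\mathbf e_i$ for the $i$th unit vector and $\mathbf 1$ for the all-ones vector. For $s>0$, put $t^{\langle s\rangle}=\operatorname{sgn}(t)|t|^s$, applied componentwise to vectors. The letter $C$ denotes an absolute constant whose value may change.

**Definition 2.1.** Let $A=(a_1,\dots,a_N)$ be a finite family of vectors in $\mathbb R^n$, and let $m>2$ be real. A *Z-eigenpair of $A$ at order $m$* is a pair $(\lambda,x)\in\mathbb R\times\mathbb R^n$ such that

$$\sum_{a\in A}(a^Tx)^{\langle m-1\rangle}a=\lambda x,\qquad \|x\|=1.$$

For even $m$, these are the usual Z-eigenpairs of the tensor $\sum_a a^{\otimes m}$. In every case $\lambda=\sum_a|a^Tx|^m\ge0$.

Let $M=(a_i^Ta_j)$ be the Gram matrix of $A$. Given an eigenpair with $\lambda>0$, put

$$s=m-1,\qquad z=\lambda^{-1/(m-2)}x,\qquad t_i=a_i^Tz,\qquad y=t^{\langle s\rangle}.$$

Then

$$z=\sum_i y_ia_i,\qquad t=Mt^{\langle s\rangle},\qquad y^TMy=\lambda^{-2/(m-2)}. \tag{2.1}$$

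All hypergraphs are simple, and a graph is a 2-uniform hypergraph. To a $k$-element set $e$ of vertices we attach a set $A(e)$ of vectors:

$$A(\{i,j\})=\{\mathbf e_i-\mathbf e_j\}\quad(i<j),\qquad A(e)=\Big\{k\mathbf e_i-\sum_{j\in e}\mathbf e_j:\ i\in e\Big\}\quad(k\ge3).$$

For a $k$-uniform hypergraph $G$, let $A(G)$ be the union of the sets $A(e)$ over its edges. The Z-eigenvalues of $G$ are those of $A(G)$. For even $m$, write $\mathcal L_G=\sum_{a\in A(G)}a^{\otimes m}$ and $\mathcal C_G=-\mathcal L_G$. When $k=2$ this is (1.1). When $k=m=4$, $\mathcal L_G$ is 84 times the tensor of [14], as recalled in [17, Remark 5.1].

Suppose that $G$ is connected and has an edge. Then $A(G)$ spans $\mathbf 1^\perp$. As in [17, Proposition 5.1], the Lagrange multiplier rule shows that the least positive Z-eigenvalue of $G$ is

$$-\lambda_2^Z(\mathcal C_G)=\min\{\mathcal L_Gx^m:\ \|x\|=1,\ \mathbf 1^Tx=0\}. \tag{2.2}$$

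**Lemma 2.1.** Let $G$ and $H$ be $k$-uniform hypergraphs, where $G$ is connected and has an edge. Suppose that, after vectors are reordered and some signs are changed, the Gram matrix of $A(H)$ is block diagonal with the Gram matrix of $A(G)$ as one block. Then $G$ is isomorphic to a connected component of $H$.

*Proof.* Let $k=2$. Two vectors have nonzero inner product exactly when their edges meet. The block therefore corresponds to a component of $H$ whose line graph is isomorphic to that of $G$. By Whitney's theorem [22], connected graphs with isomorphic line graphs are isomorphic, except for the pair $K_3$, $K_{1,3}$. That pair is excluded, because its Gram matrices have ranks 2 and 3.

Let $k\ge3$, and index the vectors by pairs $(e,i)$ with $i\in e$. Distinct vectors of one edge have inner product $-k$, and vectors of disjoint edges are orthogonal. If $c=|e\cap f|$ satisfies $1\le c\le k-1$, the vectors indexed by $(e,i)$ and $(f,j)$ have inner product

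$$\begin{cases}k^2-2k+c,& i=j,\\ c-2k,& i\ne j\text{ and both lie in }e\cap f,\\ c-k,&\text{exactly one of }i,j\text{ lies in }e\cap f,\\ c,&\text{otherwise.}\end{cases}$$

None of these values is $0$ or $\pm k$. Hence the block corresponds to a component of $H$, and the absolute values of its entries show which vectors belong to the same edge.

The second case requires $c\ge2$, and then $k^2-2k+c>2k-c$. So, for two meeting edges, the entries of largest absolute value are exactly those with $i=j$. The absolute values thus also show which vectors belong to the same vertex. These two partitions determine the hypergraph. □

## 3. ALGEBRAIC RELATIONS ALONG A BRANCH OF EIGENVECTORS

In this section, $I\subset(1,\infty)$ is an open interval with coordinate $s$, and $\mathcal M$ is the fraction field of the ring of real analytic functions on $I$. Transcendence degrees, written $\operatorname{td}$, are taken over $\mathbb R$. We begin with a linear estimate.

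**Lemma 3.1.** Let $\Lambda\subset\mathcal M$ be a finite dimensional $\mathbb Q$-vector space, and put $\Gamma=\Lambda+s^{-1}\Lambda$. Let $\overline\Lambda$ be the image of $\Lambda$ in $\mathcal M/\mathbb R(s)$, and let $\rho$ be the dimension of its $\mathbb R(s)$-span. Then

$$\dim_{\mathbb Q}(\Gamma+\mathbb R)/\mathbb R\ \ge\ \dim_{\mathbb Q}\Lambda+\rho.$$

*Proof.* We add the contributions of $\Gamma$ to the three quotients of the filtration

$$\mathbb R\subset\mathbb R[s^{-1}]\subset\mathbb R(s)\subset\mathcal M.$$

Put $\Lambda_1=\Lambda\cap\mathbb R[s^{-1}]$ and $\Lambda_2=\Lambda\cap\mathbb R(s)$. The space $s^{-1}\Lambda_1$ lies in $\mathbb R[s^{-1}]$ and contains no nonzero constant, so the first contribution is at least $\dim\Lambda_1$. The second is at least $\dim\Lambda_2-\dim\Lambda_1$. The third equals $\dim(\overline\Lambda+s^{-1}\overline\Lambda)$.

Let $\mathcal O$ be the discrete valuation ring of rational functions without a pole at $0$. The module $\mathcal N=\mathcal O\overline\Lambda$ is finitely generated and torsion free, so it is free of rank $\rho$. Thus $s^{-1}\mathcal N/\mathcal N\cong\mathbb R^\rho$. In this quotient $\overline\Lambda$ maps to zero, while the image of $s^{-1}\overline\Lambda$ spans over $\mathbb R$. The third contribution is therefore at least $\dim\overline\Lambda+\rho$. Since $\dim\overline\Lambda=\dim\Lambda-\dim\Lambda_2$, the estimate follows. □

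**Lemma 3.2.** Let $y_1,\dots,y_N$ be positive analytic functions on $I$. Suppose that each $y_i^{1/s}$ is algebraic over $\mathbb R(y_1,\dots,y_N)$. Then distinct elements of the multiplicative group generated by the $y_i$ are linearly independent over $\mathbb R$.

*Proof.* The group is finitely generated and torsion free, so it has a basis $g_1,\dots,g_r$. We may assume $r\ge1$. Apply Lemma 3.1 to the $\mathbb Q$-span $\Lambda$ of the functions $\log g_j$, which has dimension $r$. We obtain $f_1,\dots,f_{r+\rho}\in\Gamma$ that are linearly independent over $\mathbb Q$ modulo constants.

The $f_j$ lie in a field generated by $s$ and $\rho$ further functions. By hypothesis, every $\exp f_j$ is algebraic over $\mathbb R(g_1,\dots,g_r)$. Ax's theorem (Lemma A.1) gives

$$r+\rho+1\le\operatorname{td}\mathbb R(f_j,\exp f_j:\ j\le r+\rho)\le\rho+1+\operatorname{td}\mathbb R(g_1,\dots,g_r).$$

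So the $g_j$ are algebraically independent, and their Laurent monomials are linearly independent. □

We deduce that, with finitely many exceptions, a relation holding at one exponent holds at all exponents.

**Theorem 3.1.** Let $M$ be a real $N\times N$ matrix, and let $P$ be a real polynomial of degree at most two in $N$ variables. For all but at most $2^{CN^2}$ real numbers $s>1$, every $t\in\mathbb R^N$ with

$$t=Mt^{\langle s\rangle}\quad\text{and}\quad P(t^{\langle s\rangle})=0 \tag{3.1}$$

satisfies $P(t^{\langle\sigma\rangle})=0$ for all $\sigma>0$.

*Proof.* There are $3^N$ sign patterns for $t$, so it suffices to treat one of them. Let $Z$ be the set of pairs $(s,t)$, with $s>1$ and $t$ of this sign pattern, that satisfy (3.1) but violate the conclusion. This set is definable in the real exponential field.

Suppose that its projection to the $s$-axis is infinite. By Lemma A.2, $Z$ contains the graph of an analytic map $t(s)$ on an interval. For the nonzero coordinates, put $y_i=|t_i|^s$. By (3.1), $y_i^{1/s}=|t_i|$ is a linear combination of the $y_j$, so Lemma 3.2 applies.

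Expand $P(t^{\langle s\rangle})$ and collect the monomials in the $y_i$ that are equal as functions. This gives $\sum_g c_gg=0$, where the $g$ are distinct elements of the group and the $c_g$ are real constants. Every $c_g$ is therefore zero. The same collection of terms gives

$$P(t^{\langle\sigma\rangle})=\sum_gc_g\,g^{\sigma/s}=0$$

for every $\sigma>0$. This contradicts the definition of $Z$, so the projection is finite.

To count its points, write $s=1+\exp\alpha$ and $\sigma=\exp\beta$. For each nonzero coordinate introduce the variables $\ell_i=\log|t_i|$, $\eta_i=s\ell_i$ and $\zeta_i=\sigma\ell_i$. Express the failure of the conclusion by $\gamma P(t^{\langle\sigma\rangle})=1$, with one more variable $\gamma$. We obtain equations of degree at most three in at most $3N+3$ variables and their exponentials. By Lemma A.3, their solution set has at most $2^{CN^2}$ connected components. The function $s$ takes only finitely many values on this set, so it is constant on each component. □

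## 4. COMMON Z-EIGENVALUES

Let $A$ be a finite family of vectors, and let $x$ be a vector that is not orthogonal to all of them. The *levels* of $x$ are the distinct positive values $\tau_1>\dots>\tau_h$ of $|a^Tx|$ for $a\in A$. Let $w_\alpha$ be the number of members of $A$ at level $\tau_\alpha$. Define the *level vectors*

$$v_\alpha=\sum_{a\in A,\ |a^Tx|=\tau_\alpha}\operatorname{sgn}(a^Tx)\,a.$$

They are nonzero, because $v_\alpha^Tx=w_\alpha\tau_\alpha$.

**Definition 4.1.** The vector $x$ is *equitable* if there is an $h\times h$ matrix $Q$ such that, for all $a\in A$ and all $\beta$,

$$a^Tv_\beta=\begin{cases}\operatorname{sgn}(a^Tx)\,Q_{\alpha\beta},&|a^Tx|=\tau_\alpha,\\0,&a^Tx=0.\end{cases}$$

We then call $(w,Q)$ the *quotient* of $x$, and a quotient of $A$.

For a graph, orient each edge of nonzero level from the larger value of $x$ to the smaller. The $i$th entry of $v_\beta$ is then the outdegree minus the indegree of vertex $i$ within level $\beta$. A quotient is thus an array of integers that does not involve the order.

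**Lemma 4.1.** Let $A$ have $N$ members, and fix a vector $r$. For all but at most $2^{CN^2}$ orders $m>2$, every Z-eigenvector $x$ with positive eigenvalue and $r^Tx=0$ satisfies $r^Tv_\alpha=0$ for all $\alpha$.

*Proof.* Apply Theorem 3.1 to the Gram matrix and to $P(y)=\sum_i(r^Ta_i)y_i$. By (2.1), $P(t^{\langle s\rangle})=r^Tz=0$. Hence $\sum_\alpha\tau_\alpha^\sigma\,r^Tv_\alpha=0$ for all $\sigma>0$. The functions $\sigma\mapsto\tau_\alpha^\sigma$ are linearly independent, which proves the claim. □

**Theorem 4.1.** Let $A\subset\mathbb R^n$ and $A'\subset\mathbb R^{n'}$ be finite families with $N$ members in total.

(i) There is a set $B$ of at most $2^{CN^2}$ real numbers with the following property. Let $m>2$ lie outside $B$, and let $x,x'$ be Z-eigenvectors of $A,A'$ at order $m$ with the same positive eigenvalue. Then $x$ and $x'$ are equitable, and they have the same levels and the same quotient.

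(ii) If $A$ and $A'$ have a common quotient, then they have a common positive Z-eigenvalue at every order $m>2$.

*Proof.*

[Proof of (i)] Place $A$ and $A'$ in the two summands of $\mathbb R^n\oplus\mathbb R^{n'}$, and let $\widehat A$ be their union. Its Gram matrix is $M\oplus M'$. Let $B$ consist of the exceptional orders of Lemma 4.1 for $\widehat A$ and all vectors $r=a\pm b$ with $a,b\in\widehat A$, together with the exceptional orders $m=s+1$ of Theorem 3.1 for $M\oplus M'$ and

$$P(y,y')=y^TMy-y'^TM'y'.$$

This set has the stated size.

The vector $(x,x')$ is a multiple of a Z-eigenvector of $\widehat A$, and its rescaling in (2.1) is $(z,z')$. By Lemma 4.1, every relation $a\pm b$ that annihilates $(x,x')$ annihilates its level vectors. This includes the relations $2a$, so $(x,x')$ is equitable.

Denote its levels by $\tau_\alpha$, its level vectors by $(v_\alpha,v'_\alpha)$ and its matrix by $Q$. Let $w_\alpha$ and $w'_\alpha$ count the members of $A$ and $A'$ at level $\tau_\alpha$, allowing zero for now. Summing the identities of Definition 4.1 over each family separately gives

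$$v_\alpha^Tv_\beta=w_\alpha Q_{\alpha\beta},\qquad v_\alpha'^Tv'_\beta=w'_\alpha Q_{\alpha\beta}. \tag{4.1}$$

So the matrix $D_{\alpha\beta}=(w_\alpha-w'_\alpha)Q_{\alpha\beta}$ is symmetric. Also $Q_{\alpha\alpha}>0$, since $(v_\alpha,v'_\alpha)\ne0$.

The two eigenvalues are equal, so $P(y,y')=0$ by (2.1). Theorem 3.1 and (4.1) now give

$$\sum_{\alpha,\beta}D_{\alpha\beta}(\tau_\alpha\tau_\beta)^\sigma=0\qquad\text{for all }\sigma>0. \tag{4.2}$$

Suppose that $w\ne w'$, and let $\gamma$ be the first index at which they differ. The rows of $D$ before row $\gamma$ vanish, and by symmetry so do the corresponding columns. Divide (4.2) by $\tau_\gamma^{2\sigma}$ and let $\sigma\to\infty$. This yields $D_{\gamma\gamma}=0$, a contradiction.

Hence $w=w'$. Every level occurs in both families, and both $x$ and $x'$ are equitable with quotient $(w,Q)$.

[Proof of (ii)] Let $X$ be the span of the level vectors of an equitable vector of $A$ with quotient $(w,Q)$. For $u=\sum_\beta c_\beta v_\beta$ we have

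$$\|u\|^2=\sum_\alpha w_\alpha c_\alpha(Qc)_\alpha,\qquad \sum_a|a^Tu|^m=\sum_\alpha w_\alpha|(Qc)_\alpha|^m,$$

$$\sum_a(a^Tu)^{\langle m-1\rangle}a=\sum_\alpha(Qc)_\alpha^{\langle m-1\rangle}v_\alpha\in X.$$

Consider the maximum of $\sum_a|a^Tu|^m$ over unit vectors of $X$. It is positive, since $X$ is a nonzero subspace of the span of $A$. By the first two formulas it depends only on $(w,Q)$ and $m$. By the third formula and the Lagrange multiplier rule, it is a Z-eigenvalue of $A$. The same argument applies to $A'$. □

**Remark 4.1.** Exceptional orders do occur. At order four, $4$ is a Z-eigenvalue of both $K_2$ and the cycle $C_4$, with eigenvectors $(1,-1)/\sqrt2$ and $(1,-1,1,-1)/2$. These graphs have no common quotient, because a function on a cycle cannot change along exactly one edge.

## 5. APPLICATION TO THE SPECTRAL DETERMINATION OF HYPERGRAPHS

Fix $k\ge2$, and let $G$ be a $k$-uniform hypergraph on $\{1,\dots,n\}$, where $n\ge k$. Let $\mathcal F$ be the family of vectors of the complete $k$-uniform hypergraph on these vertices. No two members of $\mathcal F$ agree up to sign. Put

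$$R=\{a\pm b:\ a,b\in\mathcal F\}\setminus\{0\}.$$

Then $|R|\le n^{2k}$, and each member of $R$ has at most $2k$ nonzero entries. Moreover, $k(\mathbf e_i-\mathbf e_j)\in R$ for $i<j$. The *pattern* of a vector $x$ is the set $R(x)=\{r\in R: r^Tx=0\}$.

**Definition 5.1.** A vector $x$ is *closed* for $G$ if

$$r^T\sum_{a\in A(G)}\phi(a^Tx)\,a=0\qquad\text{for all }r\in R(x)\text{ and all odd }\phi:\mathbb R\to\mathbb R. \tag{5.1}$$

Equivalently, $R(x)$ is orthogonal to all level vectors of $x$. The hypergraph $G$ is *rigid* if it is connected and every nonconstant closed vector has empty pattern.

**Theorem 5.1.** For each $k\ge2$ and $n\ge k$, there is a set $B_{k,n}$ of at most $2^{Cn^{2k}}$ real numbers with the following property. Let $m>2$ lie outside $B_{k,n}$. Let $G$ and $H$ be $k$-uniform hypergraphs with at most $n$ vertices, and suppose that $G$ is rigid. If $G$ and $H$ have a common positive Z-eigenvalue at order $m$, then $G$ is isomorphic to a connected component of $H$.

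*Proof.* Let $B_{k,n}$ contain the exceptional orders of Theorem 4.1 for all pairs of such hypergraphs. Add those of Lemma 4.1 for each hypergraph and each member of its set $R$. There are at most $n2^{n^k}$ hypergraphs, and each pair has at most $n^k$ vectors. This gives the bound on $|B_{k,n}|$.

Let $x$ and $x'$ be eigenvectors for the common eigenvalue. The vector $x$ is nonconstant, and it is closed by Lemma 4.1. So $R(x)$ is empty, and the numbers $|a^Tx|$ for $a\in A(G)$ are positive and distinct. Thus every $w_\alpha$ equals 1, and the level vectors of $x$ are the members of $A(G)$ up to sign.

By Theorem 4.1, $x'$ is equitable with the same quotient. Its level vectors are therefore single members of $A(H)$ up to sign. By (4.1), they have the same Gram matrix as the level vectors of $x$. Every other member of $A(H)$ is orthogonal to $x'$, and hence to these level vectors. Lemma 2.1 completes the proof. □

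Rigidity has a simple sufficient condition.

**Proposition 5.1.** Let $G$ be connected, and put $L=\sum_{a\in A(G)}aa^T$. If $\det(\theta I-L)/\theta$ is irreducible over $\mathbb Q$, then $G$ is rigid.

*Proof.* Let $x$ be nonconstant and closed, and put $X=R(x)^\perp$. If $u\in X$, there is an odd function $\phi$ with $a^Tu=\phi(a^Tx)$ for all $a\in\mathcal F$. So $Lu\in X$ by (5.1). The space $X$ is rational and contains $\mathbf 1$ and $x$. Hence $X\cap\mathbf 1^\perp$ is a nonzero rational invariant subspace of $L$. Irreducibility forces $X=\mathbb R^n$, so $R(x)$ is empty. □

The next theorem does not rely on any irreducibility statement.

**Theorem 5.2.** For fixed $k\ge2$, the proportion of rigid hypergraphs among all $k$-uniform hypergraphs on $\{1,\dots,n\}$ tends to 1 as $n\to\infty$.

*Proof.* Choose each edge independently with probability $1/2$, and let $n$ be large. If $G$ is disconnected, the indicator vector of a component is nonconstant and closed, with nonempty pattern. It therefore suffices to show that, with probability tending to 1, no nonconstant closed vector has nonempty pattern.

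The pattern of $x$ determines which of the numbers $\pm a^Tx$ coincide. Whether $x$ is closed thus depends only on $G$ and the pattern. We fix one representative $x$ for each nonempty pattern of a nonconstant vector, and take a union bound.

A pattern is the intersection of $R$ with its own span. So there are at most $n^{2kc}$ patterns of rank $c$. A pattern also determines the partition of the vertices into *classes* on which $x$ takes the same value. Let $\kappa\ge2$ be the number of classes, and put $K=\lceil(\log n)^{2k}\rceil$.

*Exposing the edges.* Suppose that we have $r_1,\dots,r_h\in R(x)$ and vertices $i_1,\dots,i_h$ such that $i_j$ lies in the support of $r_j$ but in no earlier support. Let $U$ be the set of vertices outside all these supports. Put

$$\mathcal E_j=\{\{i_j\}\cup S:\ S\subset U,\ |S|=k-1\}.$$

Expose all possible edges outside these disjoint families first, and then $\mathcal E_1,\dots,\mathcal E_h$ in order. Condition (5.1) for $r_j$ is decided once $\mathcal E_j$ is exposed, because later edges miss the support of $r_j$.

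If $e\in\mathcal E_j$ is present, it contributes $(r_j)_{i_j}\,g_e(\phi)$ to that condition, where

$$g_e(\phi)=\sum_{a\in A(e)}(\mathbf e_{i_j}^Ta)\,\phi(a^Tx).$$

Given the earlier edges, condition (5.1) for $r_j$ therefore prescribes the value of a random subset sum of the linear functionals $g_e$. For $e=\{i_j\}\cup S$, direct calculation gives

$$g_e(\mathrm{id})=c_k\sum_{u\in S}(x_{i_j}-x_u), \tag{5.2}$$

where $c_2=1$ and $c_k=k$ for $k\ge3$. We use two bounds on the conditional probability of obtaining the prescribed value.

(a) Suppose that $U$ meets at least $K$ classes. Fixing $k-2$ elements of $S$ in (5.2) shows that there are at least $K-k$ distinct functionals $g_e$. Each is a combination of at most $k$ evaluations at positive numbers, with integer coefficients of absolute value at most $2k$. Evaluations at distinct positive numbers are linearly independent on odd functions. If the $g_e$ span a space of dimension $\rho$, they consequently involve at most $k\rho$ evaluation points. Thus

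$$K-k\le\big((4k+1)k\rho\big)^k,$$

and $\rho\ge\gamma(\log n)^2$ for some $\gamma=\gamma(k)>0$. After conditioning on all edges except $\rho$ whose functionals are independent, at most one choice of these $\rho$ edges succeeds. The probability is at most $2^{-\gamma(\log n)^2}$.

(b) Suppose that at least $\ell\ge1$ of the numbers $g_e(\mathrm{id})$ are nonzero. By Lemma A.4, the probability is at most $\min\{1/2,\ell^{-1/2}\}$.

*Choosing the relations.* Let the pattern have rank $c\ge1$.

If $\kappa\ge n/6$, choose $h=\lceil c/(40k)\rceil$ relations greedily. This is possible because the supports of the members of $R(x)$ cover at least $c$ vertices, while each has size at most $2k$. The chosen supports cover at most $n/20+2k$ vertices, so $U$ meets at least $K$ classes.

If $\kappa<n/6$, choose $\lfloor|J|/4\rfloor$ disjoint pairs $\{i,i'\}$ inside each class $J$, and use the relations $k(\mathbf e_i-\mathbf e_{i'})$. Then $h\ge(n-3\kappa)/4\ge n/8$, and $U$ contains at least half of every class.

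*Patterns with $\kappa\ge K$.* In both constructions, (a) applies and $h\ge c/(40k)$. These patterns contribute at most

$$\sum_{c\ge1}n^{2kc}\,2^{-\gamma c(\log n)^2/(40k)}=o(1).$$

*Patterns with $\kappa<K$.* The equalities within classes already have rank $n-\kappa$. Each partition therefore belongs to at most $(n^{2k}+1)^K=\exp(o(n))$ patterns.

Let $J$ be a largest class, so that $|J|\ge n/K$, and put $b=n-|J|\ge1$. Fix $S_0\subset U\cap J$ of size $k-2$. For $S=S_0\cup\{u\}$ with $u\in U\setminus S_0$, the value (5.2) vanishes only for $u$ in one class at most. So it is nonzero for at least $\min\{b/2,\ |J|/2-k\}$ choices of $u$.

There are at most $K^n$ partitions. By (b), those with $b\ge\sqrt n$ contribute at most

$$K^n\exp(o(n))\,(\sqrt n/2)^{-n/16}=o(1).$$

There are only $\exp(o(n))$ partitions with $b<\sqrt n$. By (b) with $\ell=1$, they contribute at most $\exp(o(n))\,2^{-n/8}=o(1)$. □

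**Corollary 5.1.** Fix $k\ge2$. There are numbers $m_0(k,n)$ such that the following statements hold for every rigid $k$-uniform hypergraph $G$ on $n$ vertices, and hence for almost every such hypergraph.

(1) Let $H$ be a connected $k$-uniform hypergraph with at most $n$ vertices. If $\lambda_2^Z(\mathcal C_H)=\lambda_2^Z(\mathcal C_G)$ at one even order $m\ge m_0(k,n)$, then $H\cong G$.

(2) Let $H$ be a connected $k$-uniform hypergraph of any size. If the same equality holds at infinitely many even orders, then $H\cong G$.

*Proof.* Choose $m_0(k,n)>2$ above every element of $B_{k,n}$, and combine (2.2) with Theorems 5.1 and 5.2. For (2), apply Theorem 5.1 with the larger of the two vertex numbers. □

**Remark 5.1.** The words "almost every" cannot be replaced by "every". On $C_4$, a unit vector orthogonal to $\mathbf 1$ has $\sum(x_i-x_j)^2\ge2$. The power mean inequality bounds (2.2) below by $2^{2-m/2}$, with equality at $(1,0,-1,0)/\sqrt2$. Joining the two vertices with value zero does not change this minimum. So $C_4$ and $K_4$ minus an edge have the same $\lambda_2^Z$ at every even order.

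## 6. THE CHARACTERISTIC TENSOR OF A 4-UNIFORM HYPERGRAPH

The preceding results do not certify any particular order. We now take $m=4$ and the tensor (1.1) of the 2-section, exactly as in [17]. Cubing is additive modulo 3, and this lets the Frobenius automorphism take the place of the varying exponent.

**Theorem 6.1.** Let $G$ be the 2-section of a 4-uniform hypergraph on $n\ge4$ vertices, and let $L$ be its Laplacian matrix. Put

$$\chi(\theta)=\det(\theta I-L)/\theta,\qquad D=(3^{n-1}-1)/2.$$

Suppose that $\chi$ is irreducible modulo 3, and that it has a root $\mu\in\overline{\mathbb F}_3$ such that $\mu^2$ has multiplicative order $D$. Let $\lambda$ be any positive Z-eigenvalue of $G$ at order four.

(i) The number $\lambda$ is algebraic of degree exactly $D$.

(ii) Let $H$ be a graph with at most $n$ vertices whose Laplacian matrix is not nilpotent modulo 3. If $\lambda$ is a Z-eigenvalue of $H$ at order four, then $H\cong G$.

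The condition on $H$ holds, for example, when its number of edges is not divisible by 3, since the trace is then nonzero modulo 3.

*Proof.* Put $d=n-1$ and $\mathbb F=\overline{\mathbb F}_3$. Let $W$ be the ring of Witt vectors of $\mathbb F$. It is a complete discrete valuation ring of characteristic zero with $W/3W=\mathbb F$. It has an automorphism $\operatorname{Fr}$ lifting the cubing map, and each element of $\mathbb F^*$ lifts to a root of unity of the same order. Fix an embedding $W\subset\mathbb C$. All inner products below are bilinear.

By a *solution* for $G$ we mean a vector $z\in\mathbb C^n$ with $\mathcal L_Gz^3=z$. Solutions lie in $\mathbf 1^\perp$. They are the critical points of

$$\Phi(z)=\tfrac12z^Tz-\tfrac14\mathcal L_Gz^4,$$

and they satisfy $\Phi(z)=z^Tz/4$. Hence the *value* $z^Tz$ is constant on each irreducible component of the solution set. The equations are rational, so the values form a finite set of algebraic numbers that is closed under conjugation. By (2.1), $\nu=1/\lambda$ is one of them. We use primes for the corresponding objects of $H$.

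[Proof of (i)] Modulo 3, the equation becomes

$$z=L\operatorname{Fr}(z). \tag{6.1}$$

Over $\mathbb F$, the matrix $L$ has the distinct eigenvalues $0$ and $\mu_\alpha=\mu^{3^\alpha}$, where $\alpha\in\{0,\dots,d-1\}$ is read modulo $d$. Its eigenvectors form an orthogonal basis of $\mathbb F^n$, so none of them is isotropic. In particular, $3\nmid n$. By Gram–Schmidt, $\mathbf 1^\perp\subset W^n$ has an orthonormal basis $(b_\alpha)$ with $Lb_\alpha\equiv\mu_\alpha b_\alpha\pmod 3$.

On $\mathbf 1^\perp\subset\mathbb F^n$ the matrix $L$ is invertible. So (6.1) has no solutions at infinity, and its Jacobian is the identity. By Bézout's theorem it has exactly $3^d$ solutions. Hensel's lemma lifts them to $3^d$ nonsingular solutions in $W^n$. By Lemma A.5, there are no other complex solutions. Since $z$ and $-z$ have the same value, $\nu$ has at most $D$ conjugates.

Let $z=\sum\xi_\alpha b_\alpha$ be a solution with value $\nu$. Equation (6.1) gives

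$$\operatorname{Fr}^{-j}(z)\equiv L^jz\pmod 3\qquad(j\ge0). \tag{6.2}$$

Modulo 3, Frobenius permutes the lines spanned by the $b_\alpha$ cyclically, whereas $L$ preserves each of them. Since $z\not\equiv0$, all the $\xi_\alpha$ are units. Moreover,

$$\operatorname{Fr}^{-j}(\nu)\equiv\sum_\alpha\xi_\alpha^2\,\mu_\alpha^{2j}\pmod 3. \tag{6.3}$$

The $\mu_\alpha^2$ have order $D$, and they are distinct because $3^{d-1}<D$. By the Vandermonde determinant, the sequence (6.3) has least period $D$. Thus $\nu$ has at least $D$ conjugates, which proves (i).

[Proof of (ii)] We divide the argument into four steps.

*Step 1: an integral solution for $H$.* Each of the $D$ conjugates of $\nu$ is a value for $H$. The solutions with one such value form a set that is symmetric about the origin and does not contain it. This set is not an affine subspace, so its components have total degree at least two.

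The origin is an isolated solution, and $2D+1=3^d$. Lemma A.5, applied in $\mathbf 1^\perp$, shows that $H$ has exactly $n$ vertices and that there are no further components. Every nonzero solution for $H$ therefore has value $\operatorname{Fr}^j(\nu)$ for some $j$.

Since $L'$ is not nilpotent modulo 3, it is invertible on some nonzero invariant subspace defined over $\mathbb F_3$. As above, the analogue of (6.1) has a nonzero solution in that subspace, and this solution lifts to $W^n$. Applying a power of $\operatorname{Fr}$, we obtain a solution $z'\in W^n$ for $H$ with value $\nu$.

*Step 2: matching the eigenbases.* The analogue of (6.2) holds for $z'$. So the sequence (6.3) is also congruent to $z'^TL'^{2j}z'$, and it satisfies the linear recurrence given by the characteristic polynomial of $L'^2$. Hence $\mu^2$ is an eigenvalue of $L'^2$ over $\mathbb F$.

By conjugation, the nonzero eigenvalues of $L'$ over $\mathbb F$ are the $\varepsilon\mu_\alpha$, for one sign $\varepsilon$. Choose an orthonormal basis $(b'_\alpha)$ for them as before, and write $z'=\sum\xi'_\alpha b'_\alpha$. Comparison with (6.3) gives $\xi_\alpha'^2\equiv\xi_\alpha^2$. After changing signs of basis vectors, we have $\xi'_\alpha\equiv\xi_\alpha\pmod 3$.

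Let $g$ be the orthogonal matrix over $W$ with $g\mathbf 1=\mathbf 1$ and $gb_\alpha=b'_\alpha$.

*Step 3: matching the tensors.* Let $\omega\in W$ be the root of unity lifting $\mu$, and put

$$u_j=\sum_\alpha\omega^{3^\alpha j}\xi_\alpha b_\alpha.$$

Modulo 3, we have $u_j\equiv\operatorname{Fr}^{-j}(z)$ and $gu_j\equiv\pm\operatorname{Fr}^{-j}(z')$. The right-hand sides are critical points of $\Phi$ and $\Phi'$ with the same critical value. Taylor expansion gives $\Phi(u_j)\equiv\Phi'(gu_j)\pmod 9$. The quadratic parts cancel, so

$$\sum_{\alpha,\beta,\gamma,\delta}S_{\alpha\beta\gamma\delta}\,\xi_\alpha\xi_\beta\xi_\gamma\xi_\delta\,\omega^{j(3^\alpha+3^\beta+3^\gamma+3^\delta)}\equiv0\pmod9\qquad(j\ge0), \tag{6.4}$$

where

$$S_{\alpha\beta\gamma\delta}=\mathcal L_G(b_\alpha,b_\beta,b_\gamma,b_\delta)-\mathcal L_H(b'_\alpha,b'_\beta,b'_\gamma,b'_\delta)\in W.$$

The sums of four powers of 3 are even, and $\omega^2$ has order $D$. Two such sums therefore give the same power of $\omega$ exactly when they are congruent modulo $3^d-1$. Distinct powers of $\omega$ are distinct modulo 3. By the Vandermonde determinant, the total coefficient of each congruence class in (6.4) vanishes modulo 9.

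Represent the classes by the integers from $1$ to $3^d-1$. A multiset of indices with no triple repetition gives an integer with ternary digit sum four, and the digits determine the multiset. A multiset $\{\alpha,\alpha,\alpha,\beta\}$ gives $3^{\alpha+1}+3^\beta$, which has digit sum two. Each multiset of the first kind is thus alone in its class. Its multinomial coefficient is 6, 12 or 24, so its entry of $S$ vanishes modulo 3.

For the remaining entries, note that

$$\mathcal L_G(b_\alpha,b_\alpha,b_\alpha,b_\beta)\equiv b_\beta^TL\operatorname{Fr}(b_\alpha)\pmod3.$$

This vanishes modulo 3 unless $\beta=\alpha+1$, and the same holds for $H$. The multiset $\{\alpha,\alpha,\alpha,\alpha+1\}$ is alone in the class of $2\cdot3^{\alpha+1}$, and its multinomial coefficient is 4. Its entry of $S$ therefore vanishes modulo 3 as well. We conclude that

$$\sum_{a\in A(G)}(ga)^{\otimes4}=\sum_{a'\in A(H)}a'^{\otimes4}\qquad\text{over }\mathbb F. \tag{6.5}$$

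*Step 4: recovering the edges.* We now work over $\mathbb F$. The matrices $aa^T$, for $a\in A(G)$, form a basis of the space $\mathcal S_G$ of symmetric matrices with zero row sums and zero entries at distinct nonadjacent pairs. This basis is orthonormal for the bilinear form $\sum_{i<j}X_{ij}Y_{ij}$.

For linearly independent $X_i$, the tensor $\sum X_i\otimes X_i$ determines their span and the bilinear form on that span for which they are orthonormal. So (6.5) shows that $X\mapsto gXg^T$ maps $\mathcal S_G$ onto $\mathcal S_H$ and preserves this form. In particular, $G$ and $H$ have equally many edges. The map also preserves $\operatorname{tr}(XY)$, and hence it preserves $\sum_iX_{ii}Y_{ii}$.

For a clique $J$, let $U_J$ be the space of vectors in $\mathbf 1^\perp$ supported on $J$. The set $\{u:uu^T\in\mathcal S_G\}$ is the union of the spaces $U_J$ over the maximal cliques of $G$. Comparing irreducible components, we see that $g$ maps each of them onto $U_{J'}$ for a clique $J'$ of $H$ of the same size. Furthermore,

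$$\sum_{i\in J}u_i^2v_i^2=\sum_{i\in J'}(gu)_i^2(gv)_i^2\qquad(u,v\in U_J). \tag{6.6}$$

Suppose that $|J|\ge4$. On $U_J$, a combination of exactly $q$ of the quadratic forms $u_i^2$ has rank $q$ if $q<|J|$. It has rank at least $|J|-2\ge2$ if $q=|J|$. These forms are therefore independent, and their multiples are the only forms of rank one in their span.

By (6.6), the forms $(gu)_i^2$ have the same span. So $g$ maps the coordinate hyperplanes of $U_J$ to those of $U_{J'}$. The edge vectors span the intersections of $|J|-2$ such hyperplanes. Since $g$ preserves the value $a^Ta=2$, it maps each edge vector of $J$ to an edge vector of $H$, up to sign.

Every edge of $G$ lies in a clique of size at least four. Thus $g$ maps $A(G)$ bijectively onto $A(H)$, up to signs. With the corresponding ordering and signs, the Gram matrices agree modulo 3. Their off-diagonal entries lie in $\{0,\pm1\}$, so they agree over $\mathbb Z$. The graph $G$ is connected because $\chi(0)\ne0$, and Lemma 2.1 gives $H\cong G$. □

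**Example 6.1.** Let $F$ be the path $1,2,\dots,10$ with the additional edge $\{2,8\}$. Take as hyperedges all independent sets of $F$ of size four.

Two nonadjacent vertices of $F$, together with their neighbours, cover at most seven vertices. Since $F$ has no triangle, every nonadjacent pair extends to a hyperedge. So the 2-section $G$ is the complement of $F$. Calculation gives

$$\chi(\theta)\equiv\theta^9-\theta^8-\theta^7-\theta^5+\theta^4+\theta^3+\theta^2+\theta-1\pmod3.$$

In $\mathbb F_3[\theta]/(\chi)$, repeated cubing yields

$$\theta^{3^9}=\theta\ne\theta^{27},\qquad \theta^{757}=\theta\cdot\theta^{27}\cdot\theta^{729}=\theta^8-\theta^5-\theta^3-\theta^2+\theta.$$

The first relations show that $\chi$ is irreducible modulo 3 and that $\theta^{13}\ne\pm1$. The last shows that $\theta^{757}\ne\pm1$. Hence $\theta^2$ has order $D=9841=13\cdot757$.

It follows that $\lambda_2^Z(\mathcal C_G)$ at order four has algebraic degree $9841$. It determines $G$ within the class of Theorem 6.1(ii). This class contains every graph that has, like $G$, ten vertices and 35 edges.

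## 7. CONCLUSION AND REMARKS

Outside finitely many orders, common nonzero Z-eigenvalues of two given graphs or uniform hypergraphs are explained by common quotients. At all sufficiently high orders, one such eigenvalue therefore determines almost every uniform hypergraph among those of the same uniformity with no more vertices. At order four, we proved a determination theorem for 2-sections under arithmetic hypotheses. Several questions remain.

- The proof bounds the size of $B_{k,n}$, but it gives no explicit value of $m_0(k,n)$. Does one fixed even order suffice for almost every graph? We do not know whether the hypothesis of Theorem 6.1 holds for infinitely many graphs, or whether its condition on $H$ can be removed.
- Remark 5.1 shows that $\lambda_2^Z$ alone does not determine every graph. Does the set of all real Z-eigenvalues determine every connected graph at sufficiently high orders?
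- For H-eigenvalues, the vector $t$ is no longer a linear function of $t^{\langle s\rangle}$, so Theorem 3.1 does not apply. Is there a corresponding classification?
- Our theorems concern exact values and give no efficient reconstruction method. How many digits of $\lambda_2^Z$ are needed to identify a typical graph?

## APPENDIX

### Transcendence and the real exponential field

**Lemma A.1** (Ax [2, Theorem 3]). Let $f_1,\dots,f_q$, with $q\ge1$, be real analytic functions on an interval. If no nontrivial rational linear combination of them is constant, then

$$\operatorname{td}\mathbb R(f_1,\dots,f_q,\exp f_1,\dots,\exp f_q)\ge q+1.$$

The next statement combines the o-minimality of the real exponential field with analytic cell decomposition.

**Lemma A.2** (cf. [23, 9]). Let $Z\subset\mathbb R\times\mathbb R^N$ be definable, with real parameters, in $(\mathbb R,+,\cdot,<,\exp)$. If its projection to the first factor is infinite, then $Z$ contains the graph of a real analytic map on a nonempty open interval.

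**Lemma A.3** (Khovanskii [15]; see also [12]). A subset of $\mathbb R^q$ defined by real polynomial equations of degree at most three in $u_1,\dots,u_q,\exp u_1,\dots,\exp u_q$ has at most $2^{Cq^2}$ connected components.

### Two counting inequalities

**Lemma A.4** (Erdős [10]). Let $c_1,\dots,c_\ell$ be nonzero real numbers, where $\ell\ge1$. The sum over a uniformly random subset of the indices takes any given value with probability at most

$$2^{-\ell}\binom{\ell}{\lfloor\ell/2\rfloor}\le\min\{1/2,\ \ell^{-1/2}\}.$$

**Lemma A.5** (Bézout inequality, cf. [13]). For the common zero set in $\mathbb C^d$ of $d$ polynomials of degree at most three, the sum of the degrees of all irreducible components is at most $3^d$.
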